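# Small hysteresis in single-output multi-observers with resets: open-loop collapse and a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid multi-observer of Petri et al. runs a nominal observer next to a bank of copies with other gains. It selects a mode of low cost by a hysteresis rule with ratio $\varepsilon=1-\delta$, and may reset the copies to the selected mode. We determine what the scheme with resets does when $\delta$ is small, for globally Lipschitz plants with one linear output, positive cost weights, and banks that contain the zero gain. With a fixed bank, the switching rate is bounded independently of $\delta$ and of the data, and the correction applied between switches vanishes with $\delta$. If the bank contains a geometric ladder of output-correcting gains down to $\delta^{1/3}$, the estimate approaches an open-loop simulation over bounded horizons on which the nominal observer is not selected. The sharp worst-case rate is $(\log(1/\delta))^{-3/2}$. For finer banks and a smooth residual with simple zeros, we identify the leading correction. The inter-switching times lock onto one of two plant-independent cycles, of periods three and four, and the scheme acts as one observer with a cube-root injection of size $\delta^{1/3}$. Finally, for every $\varepsilon$ we give a design in which resets make the peak error arbitrarily larger than without them. For a given bank with a sufficiently convergent mode, a small enough $\varepsilon$ restores a bound independent of the nominal gain.

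## I. Introduction

An observer gain that is safe in theory is often too large in practice. Petri, Postoyan, Astolfi, Nešić and Andrieu [1] proposed to let the data choose a better one. A nominal observer runs together with additional *modes* whose gains are arbitrary. Each mode accumulates a discounted cost, inspired by [4], that charges for its output error and for its correction effort. The selection changes when some cost falls to $\varepsilon$ times the selected one. In the version *with resets*, all additional modes then restart from the state and cost of the new selection.

This scheme is input-to-state stable when the nominal observer is [1]. The journal version [2] replaces the ratio $\varepsilon$ by an additive penalty, and proves a semiglobal average dwell-time and, under further conditions, a strict cost improvement over the nominal observer. The rule of [1], with resets, is applied to batteries in [3]. These guarantees compare the scheme with the nominal observer, and do not say what use it makes of the other gains. The simulation in [1] suggests that this is a real question: once resets are switched on, the zero gain gets selected although its mode does not converge.

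We therefore ask: *which observer does the scheme with resets implement?* One might expect a rich bank and a small hysteresis $\delta=1-\varepsilon$ to bring it close to the best available gain. For globally Lipschitz plants with one linear output, positive weights, and a bank containing the zero gain, we find otherwise.

- For a fixed bank and small $\delta$, the selected mode applies almost no correction, so the estimate is corrected through jumps (Theorem 1).
- Adding $O(\log(1/\delta))$ suitable small gains suppresses the effect of these jumps too, whatever other bounded gains are present. This holds over bounded horizons, until the nominal observer intervenes (Theorem 2).
- For fine banks and smooth residuals with simple zeros, the remaining correction is of order $\delta^{1/3}$ and obeys an explicit law with two possible universal constants (Theorem 3).

In this last regime the hysteresis sets the effective gain. The reason is that, a short time $T$ after a reset, a gain $L$ has paid an effort of order $|L|^2T$ and has saved an output error of order $|L|T^2$. The best gain is thus of order $T$, and its advantage, of order $T^3$, triggers the next reset when it reaches $\delta$.

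We also show that resets can cause an unbounded loss of accuracy (Proposition 2), and that enough hysteresis prevents it when the bank has a sufficiently convergent mode (Theorem 4).

Switching bounds for scale-independent hysteresis are classical [5], [6], but they deteriorate as the hysteresis vanishes and do not describe a limit. The effect found here resembles the failure of receding-horizon control with short horizons, and its cure by long ones, see e.g. [7]. Here the horizon is generated by the switching logic itself. Cube-root scalings also occur for limit cycles created by hysteresis between two fixed vector fields, see [8] and its references. We know of no earlier description of the limit dynamics of a multi-observer with resets.

Sections II to IV give the notation, the problem and the hybrid model. Section V states the results, Section VI is an analytical case study, and Section VII concludes. All proofs are in the Appendix.

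## II. Preliminaries

The Euclidean norm is $|\cdot|$ and the essential supremum is $\|\cdot\|_\infty$. Input signals are measurable and locally essentially bounded. Cube roots are real. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the quantities allowed in the statement at hand, and $a\asymp b$ if $a\lesssim b\lesssim a$. Subsets of $\mathbb R^n$ *converge* if their distance functions converge uniformly on bounded sets. Hybrid systems are understood as in [9].

## III. Problem statement

Consider the plant
$$\dot x=f(x,u)+v,\qquad y=Cx+w, \tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R$, known input $u$, disturbance $v$ and noise $w$. For $k\in\{1,\dots,N+1\}$, mode $k$ and its monitoring variable are
$$\dot{\hat x}_k=f(\hat x_k,u)+L_kr_k,\qquad r_k=y-C\hat x_k, \tag{2}$$
$$\dot\eta_k=-\nu\eta_k+(\lambda_1+\lambda_2|L_k|^2)\,r_k^2 . \tag{3}$$
Mode 1 is the nominal observer. The *bank* is $\mathcal B=\{L_2,\dots,L_{N+1}\}$, and $e_k=x-\hat x_k$. The following assumption is in force throughout.

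**Assumption 1.** The map $f$ is continuous and $K$-Lipschitz in $x$, uniformly in $u$. The numbers $\nu,\lambda_1,\lambda_2$ are positive and the gains are pairwise distinct. □

Our aim is to describe the selected estimate $\hat x_\sigma$, defined next. The theorems do not need the nominal observer to converge. When it satisfies the assumptions of [1] and $v,w$ are bounded, $\eta_1$ is bounded, and so is the quantity $m$ in our estimates.

## IV. Hybrid model

Let $\varepsilon=1-\delta\in(0,1)$. As in [1], the system flows along (1)–(3) with $\sigma$ constant on $\mathcal C$, and jumps on $\mathcal D$, where
$$\mathcal C=\{\eta_k\ge\varepsilon\eta_\sigma\ \text{for all }k\},\qquad \mathcal D=\{\eta_k\le\varepsilon\eta_\sigma\ \text{for some }k\ne\sigma\}. \tag{4}$$
At a jump, some $k^\star\in\arg\min_k\eta_k$ is chosen and
$$\sigma^+=k^\star,\qquad(\hat x_k,\eta_k)^+=(\hat x_{k^\star},\eta_{k^\star})\quad\text{for }k\ge2. \tag{5}$$
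Ties are broken arbitrarily, but we use the same minimizer for all modes, which [1] does not require. In the scheme *without resets*, only $\sigma$ jumps.

A *solution* is a maximal solution that starts as if a jump had just occurred: all additional modes coincide with mode $\sigma$, and $0<\eta_\sigma\le\eta_1$. This includes the initialization simulated in [1].

Let $m=\min_k\eta_k$. Then $m$ is continuous, and
$$e^{\nu t}m(t)\ \text{is nondecreasing},\qquad m\le\eta_1,\qquad m\le\eta_\sigma\le m/\varepsilon. \tag{6}$$
On a bounded time interval, the $\dot\eta_k$ are bounded and $m$ is bounded away from zero. Since $\eta_\sigma/m$ must go from $1$ to $1/\varepsilon$ between jumps, jumps do not accumulate. We thus view solutions as right-continuous functions on $[0,\infty)$.

Let $t_0=0$, let $t_1<t_2<\dots$ be the switching times, and put $T_i=t_{i+1}-t_i\le\infty$. We call $[t_i,t_{i+1}]$ a *window*. Its *incumbent* is mode $\sigma(t_i)$ and its *winner* is mode $\sigma(t_{i+1})$.

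## V. Main results

### A. Fixed banks

**Theorem 1.** Suppose $0\in\mathcal B$ and let $H>0$. There exist $T_*,c>0$, depending only on $K,C,\nu,\lambda_1,\lambda_2,H$ and the gains, such that the following hold for all inputs and solutions.

(i) For every $\varepsilon\in(0,1)$, an interval of length $T_*$ contains at most four switches.

(ii) If $\delta\le1/2$ and $t\in[t_i,t_i+H]$, then $\int_{t_i}^t|L_\sigma r_\sigma|^2\le c\,\delta\,m(t)$. □

Item (i) is a global average dwell-time that survives as the hysteresis vanishes. By (ii), while the residual stays away from zero, nonzero gains are selected for a time $O(\delta)$ only. The selection of the zero gain seen in [1] is therefore forced when $\delta$ is small. The other modes still matter, since they hand over their states at jumps.

### B. Open-loop collapse

The next assumption asks for an output-correcting gain at each scale above $\theta_0$.

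**Assumption 2.** There are $\bar L,\kappa\ge1$ and $\theta_0\in(0,1/2]$ such that $0\in\mathcal B$, $|L|\le\bar L$ on $\mathcal B$, and for each $\theta\in[\theta_0,1]$ some $L\in\mathcal B$ satisfies $CL\ge\theta/\kappa$ and $|L|\le\kappa\theta$. □

It suffices that $\mathcal B$ contain $0$ and the gains $2^{-i}L^\circ$, $0\le i\le\lceil\log_2(1/\theta_0)\rceil$, for some $L^\circ$ with $CL^\circ>0$.

**Theorem 2.** Suppose Assumption 2 holds and $\delta\le\theta_0^3$. Let $t\in[t_i,t_i+H]$ with $\sigma\ne1$ on $[t_i,t]$, and let $\phi$ solve $\dot\phi=f(\phi,u)$, $\phi(t_i)=\hat x_\sigma(t_i)$. Then
$$|\hat x_\sigma(t)-\phi(t)|\le c\,\frac{\sqrt{m(t)}}{\log^{3/2}(1/\theta_0)}, \tag{7}$$
where $c$ depends only on $K,C,\nu,\lambda_1,\lambda_2,H,\bar L,\kappa$. The order of (7) is attained by a family of scalar examples with $\delta=\theta_0^3\to0$. □

The bound is uniform over all measured signals and all numbers of modes. It holds even when the bank contains excellent observers.

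### C. The cube-root law

The rate in (7) is attained by signals tailored to $\delta$. For a fixed smooth signal we can say much more. Fix $u$, $y$, $L_1$, $H$ and the initial states of the modes. Let $(\bar z,\bar\eta)$ be the zero-gain mode run without any reset:
$$\dot{\bar z}=f(\bar z,u),\qquad\bar r=y-C\bar z,\qquad\dot{\bar\eta}=-\nu\bar\eta+\lambda_1\bar r^2 .$$

**Assumption 3.** (i) The banks $\mathcal B_\delta$ satisfy Assumption 2 with $\theta_0=\delta^{1/3}$ and fixed $\bar L,\kappa$, and $\delta^{-1/3}\mathcal B_\delta$ converges to a linear subspace $\mathcal E$ as $\delta\to0$.

(ii) On $[0,H]$, $\bar r$ is continuously differentiable, $|\bar r|+|\dot{\bar r}|>0$, and $\bar\eta<\eta_1$. □

Let $b$ be the orthogonal projection of $C^\top$ on $\mathcal E$. It is nonzero by Assumption 2 with $\theta=\theta_0$.

Item (i) holds, with $b=C^\top\neq0$, for grids of mesh $o(\delta^{1/3})$ that contain $0$ and fill a ball around it. It also holds for the high-gain family $(3a,2a^2)$ of [1], with $C=(1,0)$, when $a$ ranges over such a grid. Again $b=C^\top$.

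The switching times will be governed by the closed relation
$$\mathcal G=\{(p,q)\in\mathbb R_{\ge0}^2:\ q(q-p)^2=1,\ \ s(s-p)^2\le1\ \text{for all }s\in[0,q]\}. \tag{8}$$
An *orbit* is a sequence whose consecutive pairs lie in $\mathcal G$.

**Lemma 1.** Up to shifts, $\mathcal G$ has exactly two periodic orbits,
$$\Gamma_3\approx(0.394,\ 1.278,\ 1.987),\qquad\Gamma_4\approx(0.188,\ 1.129,\ 1.862,\ 2.495).$$
For all $B,\varrho>0$ there are $\varrho'>0$ and $i_0$ with the following property. Any sequence in $[0,B]$ whose consecutive pairs are within $\varrho'$ of $\mathcal G$ stays, from index $i_0$ on, within $\varrho$ of one shift of one of these orbits. □

Define $\gamma_j=\sum_{q\in\Gamma_j}q^2\big/\sum_{q\in\Gamma_j}q$, so that $\gamma_3\approx1.568$ and $\gamma_4\approx1.939$. Where $\bar r\ne0$, define
$$\Theta(t)=\left(\frac{4\lambda_2\,\bar\eta(t)}{\lambda_1^2|b|^2\,\bar r(t)^2}\right)^{1/3}. \tag{9}$$

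**Theorem 3.** Suppose Assumption 3 holds, and take any solution for each $\delta$. Each connected component $I$ of $\{t\in(0,H):\bar r(t)\ne0\}$ can be given a label $j\in\{3,4\}$, possibly depending on $\delta$, so that the following hold as $\delta\to0$.

(i) Uniformly for $t_i$ in a compact subinterval of $I$, the numbers $q_i=T_i/(\delta^{1/3}\Theta(t_i))$ run through $\Gamma_j$ up to $o(1)$, and
$$L_{\sigma(t_{i+1})}=\frac{\lambda_1}{2\lambda_2}\,T_i\,b+o(\delta^{1/3}).$$

(ii) Uniformly on $[0,H]$, $\hat x_\sigma=\tilde z+o(\delta^{1/3})$, where $\tilde z$ is any solution of
$$\dot{\tilde z}=f(\tilde z,u)+\gamma_{j(t)}\left(\frac{\lambda_1\,\delta\,\bar\eta}{2\lambda_2^2|b|^2}\,(y-C\tilde z)\right)^{1/3}b,\qquad\tilde z(0)=\bar z(0), \tag{10}$$
and $j(t)$ is the label of the component containing $t$.

(iii) If $\bar r(0)\ne0$, the first component has label 4 when the zero gain is selected initially, and label 3 for a suitable other initial selection. □

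The cycles do not depend on the plant, the signals or the weights. The limit observer (10) retains nothing of the bank except the vector $b$. For the high-gain family above, it applies no injection to the unmeasured state.

### D. Large hysteresis

**Theorem 4.** Suppose that for some $k\ge2$ there are a continuously differentiable $V$, constants $a_1,a_2,a_3>0$ and $\alpha>\nu$ such that $a_1|\xi|^2\le V(\xi)\le a_2|\xi|^2$ and
$$\langle\nabla V(\xi),\,f(x,u)-f(x-\xi,u)-L_kC\xi+d\rangle\le-\alpha V(\xi)+a_3|d|^2 \tag{11}$$
for all $x,\xi,u,d$. Then there are $\varepsilon_0,c>0$, depending on the bank but not on $L_1$, such that for $\varepsilon\le\varepsilon_0$ every solution whose $N+1$ modes coincide initially satisfies
$$\sup_{t\ge0}|e_\sigma(t)|^2\le\frac c\varepsilon\left(|e_1(0)|^2+\eta_1(0)+\|v\|_\infty^2+\|w\|_\infty^2\right).$$
Without resets, this bound holds for every $\varepsilon\in(0,1)$. □

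Section VI shows that, with resets, the restriction on $\varepsilon$ cannot be dropped, and that no $\varepsilon_0$ works for all designs.

### E. Window properties

Theorems 1–3 rest on estimates within one window. Fix $i$. For $L\in\mathbb R^n$, let $z^L(\tau)$ and $r^L(\tau)$ be the state and residual at time $t_i+\tau$ of (2) with gain $L$, started from $\hat x_\sigma(t_i)$ and never reset. Define its cost and its advantage over the zero gain by
$$J_L(T)=(\lambda_1+\lambda_2|L|^2)\int_0^Te^{\nu\tau}(r^L)^2d\tau,\qquad G_L=J_0-J_L .$$
Within the window, $e^{\nu T}\eta_k(t_i+T)=m(t_i)+J_{L_k}(T)$ for the incumbent and for every $k\ge2$. If $L$ is the incumbent's gain, (4) therefore gives
$$G_{L'}(T)-G_L(T)\le S(T):=\delta\,\big(m(t_i)+J_L(T)\big),\qquad L'\in\mathcal B,\ T\le T_i. \tag{12}$$
The function $S$ is nondecreasing. If the winner is an additional mode, its gain $L^+$ maximizes $G_{L'}(T_i)$ over $\mathcal B$ and gives equality in (12).

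We measure the open-loop residual by
$$\rho(T)=\int_0^Tr^0,\qquad P(T)=\max_{[0,T]}\rho^2,\qquad Q(T)=\int_0^TP,\qquad R(T)=\int_0^T(r^0)^2 .$$
When $R>0$, the ratio $\chi=P/R$ is a time scale of the residual, and $0<\chi(T)\le T$ by the Cauchy–Schwarz inequality. Constants in the next two statements depend only on $K,C,\nu,\lambda_1,\lambda_2,H,\bar L$ and, where Assumption 2 is used, on $\kappa$.

**Lemma 2.** For $|L|\le\bar L$, at any $T\le H$,
$$|z^L-z^0|\lesssim|L|\sqrt P,\qquad\int_0^T(r^L)^2\asymp R, \tag{13}$$
$$G_L=\lambda_1e^{\nu T}CL\,\rho^2-\lambda_2|L|^2\int_0^Te^{\nu\tau}(r^L)^2d\tau+O\big(|L|(|\rho|\sqrt Q+Q)\big), \tag{14}$$
$$G_L\le c_1|L|P-c_2|L|^2R, \tag{15}$$
with $c_1,c_2>0$. □

**Proposition 1.** Suppose $0\in\mathcal B$, and that the gains in $\mathcal B$ and the incumbent's gain $L$ have norm at most $\bar L$. There is $c>0$ such that the following hold at any $T\in(0,\min(T_i,H)]$.

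(i) If $T=T_i$ and the winner is an additional mode, then $R>0$ and $|L^+|\le c\chi$.

(ii) If $L\ne0$, then $|L|^2R\le cS\exp(cT/|L|)$.

(iii) If Assumption 2 holds and $R>0$, then $\chi\le c\theta_0$ or $\chi^2R\le cS\exp(cT/\chi)$. □

## VI. Case study

Consider
$$\dot x=x,\qquad y=x+w,\qquad\nu=\lambda_1=1,$$
with a nominal gain $L_1\ge10$, $L_1\notin\mathcal B$. The assumptions of [1] hold with a quadratic Lyapunov function. The noise is the square wave with values $\pm1$ and half-period $L_1^{-2}$, starting at $+1$. All modes start with $e_k=3$ and $\eta_k=1$, and the zero gain is selected.

**Proposition 2.** Consider either of the following designs.

(a) $\lambda_2=1$, $\mathcal B=\{0,2,1,\tfrac12,\dots,2^{-n_0}\}$ and $\delta\le8^{-n_0}$, where $n_0$ is a sufficiently large fixed integer.

(b) $\varepsilon\in(0,1)$ is arbitrary and $\mathcal B=\{0,\tfrac12,M\}$, where $\lambda_2$ and then $M$ are chosen sufficiently large, depending only on $\varepsilon$.

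Then $\sup_t|e_1|\le3.1$, and without resets $\sup_t|e_\sigma|$ is bounded independently of $L_1$. With resets,
$$\sup_{t\ge0}|e_\sigma(t)|\ge\tfrac12L_1-1 .\qquad□$$

The nominal observer filters this noise well, but its correction effort makes $\eta_1$ of order $L_1^2$. The bank contains a convergent mode whose cost does not grow with $L_1$. That mode is reset each time before its effort pays off, so the error grows until the nominal observer takes over. This agrees with the stability theorem of [1], whose bound depends on $L_1$.

## VII. Conclusion

With resets, the hysteresis decides how long the modes compete, and hence which gains can win. For single-output Lipschitz plants, a small hysteresis and a ladder of small gains reduce the scheme to a nearly open-loop simulation between interventions of the nominal observer. Under Assumption 3, its leading correction is (10). The parameter $\varepsilon$ should therefore be tuned together with the bank. We have not treated several outputs or the additive penalty of [2], and Theorem 3 does not say which cycle is reached after a zero of the residual.

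## Appendix

**Proof of Lemma 2.** Let $\zeta=z^L-z^0$, so that $r^L=r^0-C\zeta$. Then $\zeta=L\rho+\xi$, with $\xi(0)=0$ and $|\dot\xi|\le(K+\bar L|C|)|\zeta|$. Gronwall's lemma gives, at each time,
$$|\zeta|+|\xi|+|\dot\xi|\lesssim|L|\sqrt P,\qquad|\xi|\lesssim|L|\sqrt Q .$$
Since $P\le HR$, we get $\int(r^L)^2\lesssim R$. Conversely, $|\dot\zeta|\le K|\zeta|+\bar L|r^L|$ gives $|\zeta|\lesssim\int|r^L|$, hence $R\lesssim\int(r^L)^2$. This proves (13).

By definition,
$$G_L=\lambda_1\int_0^Te^{\nu\tau}\big(2r^0C\zeta-(C\zeta)^2\big)-\lambda_2|L|^2\int_0^Te^{\nu\tau}(r^L)^2 .$$
Since $r^0=\dot\rho$, integration by parts yields
$$2\int_0^Te^{\nu\tau}r^0C\zeta=e^{\nu T}\big(CL\rho^2+2\rho\,C\xi\big)(T)-\int_0^Te^{\nu\tau}\big(\nu CL\rho^2+2\rho\,C(\dot\xi+\nu\xi)\big).$$
The last integral and $\int(C\zeta)^2$ are $O(|L|Q)$, which proves (14). Finally, (15) follows from (13), (14) and $Q\le HP$. ∎

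**Proof of Proposition 1.** (i) If $R=0$, all the $J_{L'}$ vanish by (13), and equality in (12) is impossible. So $R>0$. Since $G_{L^+}\ge G_0=0$, (15) gives the claim.

(ii) By (12) with $L'=0$ and (15), there is $c_3$ such that
$$|L|^2R(\tau)\le c_3\big(|L|P(\tau)+S(T)\big),\qquad\tau\le T .$$
Let $\beta=8c_3/|L|$ and $A=\max_{\tau\le T}e^{-2\beta\tau}R(\tau)$. Cut $[0,\tau]$ from its right end into pieces of length at most $1/\beta$, and apply the Cauchy–Schwarz inequality on each:
$$\int_0^\tau|r^0|\le\sqrt{A/\beta}\ e^{\beta\tau}\sum_{j\ge0}e^{-j}\le2\sqrt{A/\beta}\ e^{\beta\tau}.$$
Thus $P(\tau)\le4Ae^{2\beta\tau}/\beta$, and so $|L|^2A\le\frac12|L|^2A+c_3S(T)$. This proves (ii).

(iii) We first show that, for some $c_4$,
$$P(T)\le c_4\big(\theta R(T)+S(T)/\theta\big)\qquad\text{for all }\theta\ge\max(|L|,\theta_0). \tag{16}$$
Let $M\ge1$ be a constant fixed below. If $M\theta>1$, (16) follows from $P\le HR$. Otherwise, take $L'$ from Assumption 2 at scale $M\theta$. By (13), (14) and Young's inequality, for $\tau\le T$,
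$$G_{L'}(\tau)\ge M\theta\Big(\frac{\lambda_1}{2\kappa}\rho(\tau)^2-c_5Q(\tau)-c_5M\theta R(T)\Big).$$
Also $G_L(\tau)\le c_1\theta P(\tau)$. Hence (12) gives
$$\rho(\tau)^2\le c_6\Big(\frac{P(\tau)}M+Q(\tau)+M\theta R(T)+\frac{S(T)}{\theta}\Big),$$
with $c_6\ge1$ independent of $M$. The right side is nondecreasing in $\tau$, so it also bounds $P(\tau)$. Take $M=2c_6$ and apply Gronwall's lemma, recalling that $\dot Q=P$. This gives (16).

Now set $\theta=\chi/(2c_4)$. If $\theta<\theta_0$, the first alternative of (iii) holds. If $\theta<|L|$, the second follows from (ii). In the remaining case, (16) reads $P\le P/2+2c_4^2S/\chi$, so $\chi^2R=\chi P\le4c_4^2S$. ∎

**Proof of Theorem 1.** Let $\bar L$ bound all gains, including $L_1$. By (15) and $P\le TR$, there is $T_*>0$ such that, for $T\le T_*$ and $L_k\ne0$, we have $G_{L_k}(T)\le0$, with strict inequality if $R(T)>0$. An additional winner has $G_{L^+}\ge0$ and $R>0$. So a window of length at most $T_*$ is won by the nominal or the zero-gain mode.

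Suppose an interval of length $T_*$ contains five consecutive switches. The last four then alternate between these two modes, so three consecutive ones select nominal, zero, nominal. The two modes coincide after the first of the three, and neither is changed by the second. At the third, $G_{L_1}\le0$, computed from the first, gives $\eta_1\ge\eta_\sigma$. This contradicts $\eta_1=\varepsilon\eta_\sigma>0$ and proves (i).

By (i), $[t_i,t]$ meets a bounded number of windows. On each, truncated at $t$, (6) gives $S\lesssim\delta m(t)$. Proposition 1(ii) and (13) then give (ii). ∎

**Proof of Theorem 2.** Write $\ell=\log(1/\theta_0)$ and $\bar m=m(t)$. Note that $\theta_0^{1/2}\lesssim\ell^{-3/2}$. Split $[t_i,t]$ into complete windows and a last, truncated one. On each piece, of length $T$, (6) and (13) give $R\lesssim\bar m$ and $S\lesssim\theta_0^3\bar m$. Pieces with $R=0$ contribute nothing below. On the others, Proposition 1(iii) shows that
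$$\chi\le c\theta_0,\qquad\text{or}\quad\chi\le cT/\ell,\qquad\text{or}\quad\chi^2R\lesssim\theta_0^2\bar m, \tag{17}$$
because $\exp(cT/\chi)\le1/\theta_0$ when $\chi>cT/\ell$.

By Gronwall's lemma, $|\hat x_\sigma(t)-\phi(t)|\le e^{KH}\sum D$. Here $D=|z^{L^+}-z^0|(T)$ for a complete window, and $D=|z^L-z^0|(T)$ for the last piece, with $L$ its incumbent gain.

For a complete window, (13) and Proposition 1(i) give
$$D\lesssim\chi^{3/2}R^{1/2}=\chi\,(\chi^2R)^{1/4}R^{1/4}.$$
Since $\chi\le T$, each case of (17) gives $D\lesssim\ell^{-3/2}T\sqrt{\bar m}$. The lengths $T$ sum to at most $H$.

For the last piece, $D\lesssim|L|\sqrt{\chi R}$. By Proposition 1(ii), either $|L|^2R\lesssim\theta_0^2\bar m$, in which case $D\lesssim\theta_0\sqrt{\bar m}$, or $|L|\lesssim1/\ell$. Each case of (17) gives $\chi R\lesssim\bar m/\ell$, so in the latter case $D\lesssim\ell^{-3/2}\sqrt{\bar m}$. This proves (7).

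*Sharpness.* Take $n=1$, $f=0$, $C=\nu=\lambda_1=\lambda_2=H=1$, $L_1=2$, $\mathcal B=\{0,1,\frac12,\dots,\theta_0\}$ and $\delta=\theta_0^3$, with $\theta_0$ a small power of two. Let $\beta\in[4\ell,8\ell)$ be a power of two. Start all modes at $(0,1)$, select the gain $1/\beta\in\mathcal B$, and let $y=Ae^{\beta t}$ with $A=\sqrt\beta\,e^{-\beta}$. Then $r^L=A(\beta e^{\beta t}+Le^{-Lt})/(\beta+L)$. Uniformly for $L\in[0,2]$ and $T\le1$,
$$J_L(T)=\frac{1+L^2}{(\beta+L)^2}\,A^2\beta^2\int_0^Te^{(2\beta+1)\tau}d\tau+O(\beta e^{-\beta}).$$
The first term is minimal at $L=1/\beta$ and the remainder is $o(\delta)$. So no switch occurs on $[0,1]$. Hence $\phi=0$ and $m(1)\asymp1$, while $\hat x_\sigma(1)\sim\beta^{-3/2}\asymp\ell^{-3/2}$. ∎

**Proof of Lemma 1.** The maximum of $s(s-p)^2$ on $[0,p]$ is $4p^3/27$, which equals $1$ at $p_c=3\cdot4^{-1/3}\approx1.8899$. Let $\Psi_+$ be the inverse of $q\mapsto q-q^{-1/2}$ on $[1,\infty)$. Let $\Psi_-$ be the inverse of $q\mapsto q+q^{-1/2}$ on $(0,4^{-1/3}]$. Then $\mathcal G$ is the union of the graph of $\Psi_+$ over $[0,p_c]$ and that of $\Psi_-$ over $[p_c,\infty)$. The map $\Psi_+$ increases, $\Psi_-$ decreases, and at a point with image $q$,
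$$\Psi_\pm'=\big(1\pm\tfrac12q^{-3/2}\big)^{-1}.$$

Put $p_2=\Psi_+^{-1}(p_c)\approx1.1625$ and $p_1=\Psi_+^{-1}(p_2)\approx0.2350$. By monotonicity, every orbit enters $[0,0.63]$ within three steps. The return map to this interval is $\Psi_-\circ\Psi_+^3$ on $[0,p_1]$ and $\Psi_-\circ\Psi_+^2$ on $[p_1,0.63]$, with both allowed at $p_1$.

In the chains below, each interval contains the image of the preceding one. The last arrow is $\Psi_-$ and the others are $\Psi_+$. Each inclusion is checked by evaluating $q\mp q^{-1/2}$ at the endpoints.
$$\begin{aligned}
[0,p_1]&\to[1,p_2]\to[1.75,p_c]\to[2.39,2.52]\to[0.18,0.22],\\
[p_1,0.63]&\to[p_2,1.46]\to[p_c,2.145]\to[0.29,0.63],\\
[0.29,0.63]&\to[1.2,1.46]\to[1.92,2.145]\to[0.29,0.49],\\
[0.29,0.49]&\to[1.2,1.351]\to[1.92,2.05]\to[0.34,0.49],\\
[0.34,0.49]&\to[1.238,1.351]\to[1.953,2.05]\to[0.34,0.44].
\end{aligned}$$
The first branch of the return map sends $[0,p_1]$ into its interior, with derivative at most $1/3$ in modulus. The second sends $[p_1,0.63]$ into $[0.34,0.49]$ after three returns. It preserves that interval, where its derivative is at most $0.76\cdot0.86\cdot1.41<0.93$ in modulus.

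Each branch thus has one fixed point. These give $\Gamma_4$ and $\Gamma_3$, neither of which contains $p_c$, and every orbit converges to one of them at a uniform rate.

Since $\mathcal G$ is closed, compactness shows that for fixed $i_0$ and small $\varrho'$, an approximate orbit is close to an exact one up to index $i_0$. For large $i_0$ it therefore enters a prescribed neighborhood of one cycle. There $\mathcal G$ is the graph of a smooth map with contracting return map, so the sequence keeps following that cycle if $\varrho'$ is small. ∎

**Proof of Theorem 3.** Let $h=\delta^{1/3}$. Constants may depend on the fixed data, but not on $\delta$ or the window.

*Step 1: windows are short.* Initially $\sigma\ne1$, since $\bar\eta(0)<\eta_1(0)$. Consider the windows that start before the nominal observer is first selected, truncated at $H$. As $m\le\eta_1$ is bounded, $S\lesssim\delta$. Theorem 2 gives $\hat x_\sigma(t_i)=\bar z(t_i)+o(1)$. Hence $z^0-\bar z(t_i+\cdot)$ and its derivative are $o(1)$.

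Put $a=r^0(0)$, $a'=\dot{\bar r}(t_i)$ and $\mu=|a|+|a'|T$. Assumption 3 gives $|a|+|a'|\asymp1$, so $T\lesssim\mu\lesssim1$. By equivalence of norms on $\mathbb R^2$,
$$\max_{\tau\le T}|a\tau+a'\tau^2/2|\asymp T\mu .$$
For any $\varrho>0$ there is $\bar T>0$ such that $|r^0(\tau)-a-a'\tau|\le\varrho\tau$ for $\tau\le\bar T$ and small $\delta$. Fixing $\varrho$ small, we obtain for $T\le\bar T$
$$\max_{[0,T]}|r^0|\lesssim\mu,\qquad P\asymp T^2\mu^2,\qquad R\asymp T\mu^2,\qquad\chi\asymp T .$$
For $T\le\min(T_i,\bar T)$, both alternatives of Proposition 1(iii) then give
$$T^3\mu^2\lesssim\delta,\qquad\text{hence}\quad T\lesssim\delta^{1/5},\quad T\mu\lesssim h. \tag{18}$$
So for small $\delta$ no window reaches length $\bar T$, and (18) holds throughout each window.

By Proposition 1(i), additional winners have $|L^+|\lesssim T_i=o(1)$, so $r^{L^+}=\bar r+o(1)$. Summing their costs gives $m(t_i)=\bar\eta(t_i)+o(1)$. The zero-gain mode thus has cost $\bar\eta+o(1)<\eta_1$ throughout each window. Consequently the nominal observer never wins on $[0,H]$.

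*Step 2: the recursion.* Let $t_i$ lie in a compact subinterval of $I$. Then $\mu\asymp1$, so $T_i$ and $|L^+|$ are $O(h)$. Write $\hat b=b/|b|$ and
$$T=h\Theta(t_i)\,q,\qquad L=\frac{\lambda_1|b|}{2\lambda_2}\,h\Theta(t_i)\,g .$$
If $L\in\mathcal B_\delta$ and $g$ is bounded, then $g$ is within $o(1)$ of $\mathcal E$, so $Cg=b^\top g+o(1)$. For bounded $q$ and $g$, (14) and (9) give
$$G_L(T)=\bar r(t_i)^2\big(\lambda_1CL\,T^2-\lambda_2|L|^2T\big)+o(\delta)=\delta\bar\eta(t_i)\big(q^3-q|g-q\hat b|^2+o(1)\big). \tag{19}$$
By (15), a maximizer of $G_L(T)$ over $\mathcal B_\delta$ has bounded $g$. By Assumption 3, some gain has $g=q\hat b+o(1)$. So the maximum is $\delta\bar\eta(t_i)(q^3+o(1))$. Also $S=\delta\bar\eta(t_i)(1+o(1))$.

From the second window of the subinterval on, the incumbent's $g$ is bounded, and (12) becomes
$$q|g-q\hat b|^2\le1+o(1)\ \text{ for }q\le q_i,\qquad q_i|g-q_i\hat b|^2=1+o(1).$$
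In particular $q_i$ is bounded away from zero. By (19), the winner has $g=q_i\hat b+o(1)$, which is the formula for the gain in (i). Since $\Theta$ is continuous, the next incumbent also has $g=q_i\hat b+o(1)$. By compactness, $(q_i,q_{i+1})$ is within $o(1)$ of $\mathcal G$.

Apply this on a slightly larger subinterval. The number of windows preceding the original one tends to infinity, so Lemma 1 gives (i). We define the label by the cycle followed at the midpoint of $I$.

If $\bar r(0)\ne0$ and the initial gain has $g=p\hat b+o(1)$ with $p\ge0$, the same argument applies from $t=0$, to the sequence $p,q_0,q_1,\dots$. The choices $p=0$ and $p\in\Gamma_3$ give (iii).

*Step 3: averaging.* Concatenate the winners' trajectories $z^{L^+}$, using $z^0$ on the last truncated window. This gives an absolutely continuous path $\check z$ with $\dot{\check z}=f(\check z,u)+d$. By (13) and (18), $|d|\lesssim T\mu\lesssim h$.

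We claim that $\hat x_\sigma=\check z+o(h)$. For the winner, and for an incumbent with $|L|\le T$, (13) bounds the distance to $z^0$ by $O(T^2\mu)=o(h)$. For an incumbent with $|L|>T$, Proposition 1(ii) gives $|L|\sqrt P\lesssim\sqrt\delta=o(h)$.

Over one period of the cycle in a compact subinterval of $I$, (i) gives
$$\int d=\frac{\lambda_1}{2\lambda_2}\,\bar r\,b\sum T_i^2+o(h^2)=\big(\bar d+o(h)\big)\sum T_i,\qquad\bar d:=\gamma_j\frac{\lambda_1}{2\lambda_2}\,h\,\Theta\,\bar r\,b .$$
By (9), $\bar d$ is the injection in (10) with $y-C\tilde z$ replaced by $\bar r$. Both $d$ and $\bar d$ are $O(h)$ on $[0,H]$, and compact subintervals of the finitely many components cover all but an arbitrarily small measure. Thus $\int_0^t(d-\bar d)=o(h)$ uniformly in $t$.

Since $|s|^{1/3}\le1+|s|$, every solution of (10) satisfies $\tilde z=\bar z+O(h)$. Its injection is therefore $\bar d+o(h)$. Gronwall's lemma gives $\check z-\tilde z=o(h)$, which proves (ii). ∎

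**Proof of Theorem 4.** Let $\omega$ be the sum in parentheses in the statement. We first use the comparison between $V$ and $\eta$ that underlies the Lyapunov function of [1]. The error of any mode $j$ obeys the dynamics in (11) with $d=v-L_kw+(L_k-L_j)r_j$. Let $c_0=6a_3\max(|L_k|^2/\lambda_1,1/\lambda_2)$ and $W_j=V(e_j)-c_0\eta_j$. Then $\dot W_j\le-\nu W_j+O(\omega)$ along flows, and $\max_jW_j$ does not increase at jumps. Hence
$$|e_j|^2\lesssim\eta_j+\omega\qquad\text{for all }j, \tag{20}$$
with a constant independent of $L_1$. Without resets, (11) gives $\eta_k\lesssim\omega$, and (6) and (20) conclude.

With resets, let $m_i=m(t_i)$. By (11) and (20), $|e_k(t_i+T)|^2\lesssim e^{-\alpha T}m_i+\omega$ within a window. As $\alpha>\nu$, there is $A\ge1$ with
$$m(t_i+T)\le\eta_k(t_i+T)\le A(e^{-\nu T}m_i+\omega). \tag{21}$$

We finish with a dwell-time argument, cf. [6]. Suppose the incumbent is an additional mode and $m_i\ge\omega$. By (20) and Gronwall's lemma, $e^{\nu T}\eta_\sigma(t_i+T)\le Be^{BT}m_i$, where $B$ depends on the bank but not on $L_1$. Since $e^{\nu T}m(t_i+T)\ge m_i$, a switch requires $\varepsilon Be^{BT_i}\ge1$. Choose $\varepsilon_0$ so that this forces $e^{-\nu T_i}\le1/(2A^2)$.

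Then every window with an additional incumbent satisfies $m_{i+1}\le m_i/(2A)+2A\omega$, including when $m_i<\omega$. Every window satisfies $m_{i+1}\le A(m_i+\omega)$. One of any two consecutive incumbents is additional, so $m_{i+2}\le m_i/2+O(\omega)$. With (21), this gives $m\lesssim\omega$ at all times, and (6) and (20) conclude. ∎

**Proof of Proposition 2.** Every gain at least $2$ satisfies (11) with $V(\xi)=\xi^2$ and $\alpha=3/2$. Theorem 4 thus gives the bound without resets.

The primitive of $w$ takes values in $[0,L_1^{-2}]$. Integration by parts gives $|e_1-3e^{-(L_1-1)t}|\le1/L_1$. So $|e_1|\le3.1$, and $r_1\ge0.9$ whenever $w=1$. The set $\{w=1\}$ carries at least a fraction $0.49$ of $\int_0^te^sds$. Therefore
$$\eta_1(t)\ge e^{-t}+\tfrac13\lambda_2L_1^2(1-e^{-t}). \tag{22}$$

Let $\Lambda=1+\lambda_2/4$, with $\lambda_2\ge1$. Call $t_i$ *slow* if the incumbent gain is at most $1/2$, $a:=e_\sigma(t_i)\ge3$, and $m(t_i)\le2\Lambda a^2$. The time $t_0$ is slow. From a slow time, a mode with gain in $[0,1/2]$ satisfies $\dot e_k\ge e_k/3$ and $\dot\eta_k\le-\eta_k+2\Lambda e_k^2$. So if such a mode wins, $t_{i+1}$ is slow.

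We claim that no additional gain larger than $1/2$ wins a window that starts at a slow time.

*Design (a).* For $\tau\le1$ we have $r^0=ae^\tau+w\in[2a/3,4a]$. For $T\le\min(T_i,1)$, this gives $\chi\asymp T$, $R\asymp Ta^2$ and $S\lesssim\delta a^2$, with absolute constants. Proposition 1(iii) gives $T\lesssim2^{-n_0}$. For large $n_0$, it follows that $T_i\lesssim2^{-n_0}$, and Proposition 1(i) gives $|L^+|\le1/2$.

*Design (b).* For $L\in\{0,\frac12\}$, the ratio $r^L/(ae^{(1-L)\tau})$ lies in $[2/3,4/3]$. For $T\ge1$, we get $J_0\asymp a^2e^{3T}$ and $J_{1/2}\asymp\Lambda a^2e^{2T}$, with absolute constants. Hence
$$\frac{m(t_i)+J_0}{m(t_i)+J_{1/2}}\lesssim\Lambda^{-1/2}\ \text{ at }e^T=\Lambda^{1/2},\qquad\frac{m(t_i)+J_{1/2}}{m(t_i)+J_0}\lesssim\Lambda^{-1/2}\ \text{ at }e^T=\Lambda^{3/2}.$$
For large $\lambda_2$, both ratios are less than $\varepsilon$, so $T_i\le\frac32\log\Lambda$. On this range $J_0(T)\le2\Lambda^{9/2}a^2T$. On the other hand, $r^M\ge ae^{-1/4}-5/4\ge a/3$ for $\tau\le1/(4M)$, so
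$$J_M(T)\ge\tfrac19M^2a^2\min\big(T,\tfrac1{4M}\big).$$
For large $M$ this exceeds $J_0(T)$ for all $T\in(0,\frac32\log\Lambda]$. The claim follows.

Let $\bar e=\sup_t|e_\sigma|$, which we may assume finite. By the claim, $e_\sigma(t)\ge3e^{t/3}$ until the nominal observer is first selected. So this happens at some finite time $t^\star>0$. Before $t^\star$, $\eta_\sigma$ decreases at jumps and $\dot\eta_\sigma\le-\eta_\sigma+\Lambda(\bar e+1)^2$. Thus
$$\eta_1(t^\star)\le e^{-t^\star}+\Lambda(\bar e+1)^2(1-e^{-t^\star}).$$
Comparing with (22) and using $\Lambda\le5\lambda_2/4$ gives $(\bar e+1)^2\ge4L_1^2/15\ge L_1^2/4$. ∎

## References

[1] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and V. Andrieu, "Towards improving the estimation performance of a given nonlinear observer: a multi-observer approach," arXiv:2209.10130, 2022.

[2] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and V. Andrieu, "Hybrid multi-observer for improving estimation performance," *IEEE Transactions on Automatic Control*, vol. 70, no. 5, pp. 3256–3271, 2025.

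[3] E. Petri, T. Reynaudo, R. Postoyan, D. Astolfi, D. Nešić, and S. Raël, "State estimation of an electrochemical lithium-ion battery model: improved observer performance by hybrid redesign," arXiv:2304.09680, 2023.

[4] J. C. Willems, "Deterministic least squares filtering," *Journal of Econometrics*, vol. 118, no. 1-2, pp. 341–373, 2004.

[5] J. P. Hespanha, D. Liberzon, and A. S. Morse, "Bounds on the number of switchings with scale-independent hysteresis: applications to supervisory control," *IEEE Conference on Decision and Control*, Sydney, Australia, 2000.

[6] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," *IEEE Conference on Decision and Control*, Phoenix, USA, 1999.

[7] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: for want of a local control Lyapunov function, all is not lost," *IEEE Transactions on Automatic Control*, vol. 50, no. 5, pp. 546–558, 2005.

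[8] D. D. Novaes, P. Santana, and D. J. W. Simpson, "Hopf-like bifurcations induced by hysteresis and time-delay near monodromic tangential singularities," arXiv:2608.10581, 2026.

[9] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.
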